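# Subspace Detection with the Robust Dantzig Selector: A Counterexample and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the theorem of Qu and Xu that the robust Dantzig selector has the subspace detection property in the presence of irrelevant features. **The theorem is false as stated, so it has no proof at full strength.** Five points on two orthogonal subspaces, with one irrelevant feature, refute it for every admissible regularization parameter. The version for random subspaces also fails. We give a short proof of two corrected statements. Under the original hypotheses, every solution is nonzero and its mass on wrong subspaces obeys an explicit bound. If the loss is given a floor and one more direction is incoherent, exact detection holds over the whole original parameter range. In the random model the extra incoherence costs nothing.

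## 1 Introduction

Many high-dimensional data sets lie near a union of low-dimensional subspaces, and subspace clustering asks which samples share a subspace. The task becomes harder when some unknown features are unrelated to the subspaces and take arbitrary values.

Sparse subspace clustering [7] represents each sample by the others with least $\ell_1$ norm. Soltanolkotabi and Candès [10] analyzed it through an oracle problem, a dual certificate, and a comparison of incoherence with inradius. Noise is treated in [12] and [11], and the latter also considers a bias-corrected form of the Dantzig selector [4]. For a constrained $\ell_1$ program, [6] bounds the mass placed on wrong subspaces.

For irrelevant features, Qu and Xu [9] combined the Dantzig selector with the trimmed inner product of [5]. An optimality certificate for a Dantzig selector has to control both the dual constraints and the primal residual (see, e.g., [2]). Their argument controls the dual constraints on the other subspaces, but not the residual there. We know of no earlier correction or alternative proof.

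**Our contribution:** We show that this omission invalidates both theorems of [9], and we prove corrected versions. The main observation is that a single inequality gives both controls. A floor on the loss makes that inequality applicable to the residual without narrowing the parameter range. The proof needs no sign patterns, active sets or polar bodies, and its deterministic part quotes only linear programming duality.

## 2 Problem setup and method

### 2.1 Notations and model

The clean samples are the unit columns $y_1,\dots,y_N$ of $Y\in\mathbb R^{D\times N}$. They form $L$ clusters, and cluster $l$ lies in a subspace $S_l$. The observed sample $x_j$ consists of $y_j$ and at most $D_1$ irrelevant features, in the same unknown positions for every $j$. Let $\epsilon$ bound the magnitudes of the entries of $Y$, and put
$$\delta=2D_1\epsilon^2 .$$
In [9] there are two bounds, $\epsilon_1$ for sample $i$ and $\epsilon_2$ for the other samples. As $i$ varies, each bounds all of $Y$, so taking $\epsilon=\min(\epsilon_1,\epsilon_2)$ loses nothing.

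For a sample $i$ in cluster $l$, let $T$ index the other samples of that cluster and $U$ the samples outside it. Write $\|z\|_J=\max_{j\in J}|z_j|$, and let $e_j$ be the $j$th coordinate vector.

Let $P_i=\operatorname{conv}\{\pm y_j:j\in T\}$. Let $r_l$ be the least inradius, within $S_l$, of the sets $P_i$ of cluster $l$, and assume $r=\min_l r_l>0$. Every $w\in S_l$ satisfies
$$w=Yh\ \text{ for some $h$ supported on $T$ with }\|h\|_1\le\|w\|_2/r_l,\qquad r_l\|w\|_2\le\|Y^\top w\|_T. \tag{1}$$
The first statement is the definition of the inradius. The second follows from $\|w\|_2^2=\langle h,Y^\top w\rangle$.

### 2.2 Method

The robust inner product of two samples is the sum of their coordinatewise products after the $D_1$ products of largest magnitude are discarded. Ties are broken by coordinate order. Let $G$ be the symmetric $N\times N$ matrix of these inner products. For $\lambda>0$ and a *floor* $\tau\ge0$, we minimize
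$$F_\tau(c)=\|c\|_1+\lambda\max\{\tau,\ \|G(c-e_i)\|_{T\cup U}\}\qquad\text{over } c\in\mathbb R^N,\ c_i=0. \tag{2}$$
This is a linear program. **The case $\tau=0$ is the robust Dantzig selector of [9].** A positive floor plays the role of the constraint level in [4].

**Subspace Detection Property:** For every $i$, every minimizer of (2) is nonzero (*non-triviality*) and supported on $T$ (*self-expressiveness*).

## 3 Main Results

The *oracle problem* minimizes
$$f_\tau(c)=\|c\|_1+\lambda\max\{\tau,\|G(c-e_i)\|_T\}$$
over vectors supported on $T$. Call its value $f^*$. For any vector $z$,
$$\lambda\max\{\tau,\|z\|_\infty\}=\max_{\|\xi\|_1\le\lambda}\big[\langle\xi,z\rangle+\tau(\lambda-\|\xi\|_1)\big]. \tag{3}$$
Linear programming duality therefore gives
$$f^*=\max\big\{\langle\xi,Ge_i\rangle+\tau(\lambda-\|\xi\|_1):\ \operatorname{supp}\xi\subseteq T,\ \|\xi\|_1\le\lambda,\ \|G\xi\|_T\le1\big\}. \tag{4}$$

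For each $i$, fix primal and dual solutions $\hat c$ and $\xi$. We call $Y\xi$ the *dual vector* and $Y(\hat c-e_i)$ the *residual vector*. Both lie in $S_l$. Given numbers $0\le\mu_l<r_l$, call $w\in S_l$ *incoherent* if
$$\|Y^\top w\|_U\le\mu_l\|w\|_2 .$$

The parameter range of [9] is
$$\frac1{r^2-2r\delta-\delta}<\lambda<\min_l\frac{r_l-\mu_l}{\delta(r_l+\mu_l)}. \tag{5}$$
The left denominator is understood to be positive, and the right side is $+\infty$ when $\delta=0$. The upper bound says exactly that
$$\theta_l:=\frac{\mu_l}{r_l}(1+\lambda\delta)+\lambda\delta<1\quad\text{for all } l .$$
Theorem 1 of [9] asserts that, for $\tau=0$, condition (5) and incoherence of the dual vectors imply the subspace detection property. The following holds instead.

**Theorem 1** (Deterministic model). *Let $\lambda$ satisfy (5).*

*(a) The interval $\sqrt{\delta+1/\lambda}\le\tau<r-\delta$ is nonempty. If $\tau$ lies in it and all dual and residual vectors are incoherent, the subspace detection property holds.*

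*(b) If $\tau=0$ and all dual vectors are incoherent, as assumed in [9], every minimizer $c$ of (2) is nonzero and satisfies*
$$\|c_U\|_1\le\frac{2\lambda\delta\,(1+1/r)}{1-\theta_l}.$$
*In particular, the original theorem is true when $D_1=0$.*

In the *random model*, the subspaces are independent and uniform of dimension $d$, and each carries $\rho d+1$ independent uniform unit vectors. The irrelevant features are arbitrary, provided the $L$ blocks of observed samples are independent. This is the independence used in the proof in [9]. We take $1<\rho<e^{d/2}$, as required by the inradius estimate on which both papers rely. With the constant $c(\rho)$ of that estimate (Fact B in the supplement), put
$$r_0=c(\rho)\sqrt{\frac{\log\rho}{2d}},\qquad \kappa=\sqrt{\frac{12d\log N}{Dc^2(\rho)\log\rho}}.$$

**Theorem 2** (Random model). *Put $\delta=C_1D_1(\log D+C_2\log N)/D$, with $C_1=4$ and $C_2=3$. Suppose that $\kappa<1$ and*
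$$0<\frac1{r_0^2-(2r_0+1)\delta}<\lambda<\frac{1-\kappa}{(1+\kappa)\delta}. \tag{6}$$
*For $\tau=\sqrt{\delta+1/\lambda}$, the subspace detection property holds with probability at least $1-4/N-Ne^{-\sqrt\rho\,d}$.*

Theorem 2 of [9] asserts this range and this probability for $\tau=0$, with unspecified constants $C_1,C_2$.

**Theorem 3** (Failure without a floor). *Let $\tau=0$ and $D_1=1$.*

*(a) There are five samples on two orthogonal subspaces for which (5), with $\mu_1=\mu_2=0$, is a nonempty range, and subspace detection fails for every $\lambda$ in it.*

*(b) In the random model, take $L=2$, a large fixed integer $\rho$, $D=d^3$ and $d\to\infty$. For any constants $C_1,C_2>0$, the range (6) is eventually nonempty. There are deterministic irrelevant features such that, with probability tending to one, subspace detection fails for every $\lambda$ in it.*

**Remark 1.** In Theorem 3(b), the success probability asserted in [9] tends to one. In Theorem 3(a), every vector of $S_l$ is incoherent with $\mu_l=0$. Assuming incoherence of more directions therefore cannot by itself rescue the original program.

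**Remark 2.** The floor in Theorem 2 depends only on $D,D_1,N$ and $\lambda$. With the choice $\lambda=2/r_0^2$ made in [9], condition (6) becomes
$$D_1<\frac{c^2(\rho)\,D\log\rho}{16\,d\,(\log D+3\log N)}\ \min\Big\{\frac1{1+2r_0},\ \frac{1-\kappa}{1+\kappa}\Big\}.$$
This is the tolerance of order $D/d$, up to logarithms, announced there.

## 4 Roadmap of the Proof

This section proves Theorem 1 in full. The upper bound on $\lambda$ transfers estimates from $T$ to $U$. The lower bound leaves room for the floor and excludes the zero solution. Indeed, it gives
$$r>2\delta\qquad\text{and}\qquad\delta+1/\lambda<r^2-2r\delta\le(r-\delta)^2,$$
so the interval for $\tau$ is nonempty. Throughout, we fix a sample $i$ in cluster $l$.

### 4.1 Self-Expressiveness Property

We first reprove the trimming estimate of [9], which follows [5].

**Lemma 1.** *For every $u$, we have $\|Gu-Y^\top Yu\|_\infty\le\delta\|u\|_1$.*

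*Proof.* Consider one entry of $G$. At most $D_1$ true products are discarded, each of magnitude at most $\epsilon^2$. At most $D_1$ irrelevant products are kept. If any is kept, then some true product is discarded, so every kept product has magnitude at most $\epsilon^2$. The entry therefore errs by at most $2D_1\epsilon^2$. ∎

The next inequality is the one we use twice. Its case $u=\xi$ is the estimate proved in [9].

**Lemma 2.** *Suppose $Yu\in S_l$ is incoherent, $\|Gu\|_T\le t$ and $\|u\|_1\le\lambda t$. Then $\|Gu\|_U\le\theta_l t$.*

*Proof.* By (1) and Lemma 1, $r_l\|Yu\|_2\le t+\lambda\delta t$. By incoherence and Lemma 1, $\|Gu\|_U\le\mu_l\|Yu\|_2+\lambda\delta t\le\theta_lt$. ∎

**Bounding the dual constraints**

Lemma 2 with $u=\xi$ and $t=1$ gives $\|G\xi\|_U\le\theta_l$. By (3) and (4), every $c$ with $c_i=0$ satisfies
$$F_\tau(c)\ \ge\ f^*+\|c\|_1-\langle G\xi,c\rangle\ \ge\ f^*+(1-\theta_l)\|c_U\|_1. \tag{7}$$
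This holds in both parts of Theorem 1. Self-expressiveness follows as soon as $F_\tau(\hat c)=f^*$.

**Bounding the residual**

Let $\tau$ be as in Theorem 1(a), so that $0<\tau<1$. We compare $\hat c$ with a constrained least squares fit, a familiar device for Dantzig selectors (cf. [8]).

Put $s=1/\tau-1$. Let $Yb$ be the point of $sP_i$ nearest to $y_i$, where $b$ is supported on $T$ and $\|b\|_1\le s$. Put $w=y_i-Yb$ and $g=\|Y^\top w\|_T$. Since $0\in sP_i$, we have $g\le\|w\|_2\le1$. The nearest point maximizes $\langle w,\cdot\rangle$ over $sP_i$, so
$$sg=\langle w,y_i-w\rangle\le\|w\|_2(1-\|w\|_2)\le1-g .$$
Hence $g\le\tau$, and Lemma 1 gives $\|G(b-e_i)\|_T\le\tau+\delta/\tau$.

Now let $u=\hat c-e_i$ and $t=\max\{\tau,\|Gu\|_T\}$. Optimality of $\hat c$ and the inequality $1+\lambda\delta\le\lambda\tau^2$ give
$$\|u\|_1+\lambda t=1+f^*\le1+f_\tau(b)\le\frac{1+\lambda\delta}{\tau}+\lambda\tau\le2\lambda\tau\le2\lambda t .$$
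Thus $\|u\|_1\le\lambda t$, and Lemma 2 yields $\|Gu\|_U\le t$. Therefore $F_\tau(\hat c)=f^*$. By (7), every minimizer of $F_\tau$ vanishes on $U$.

### 4.2 Non-triviality

The comparison here is that of [9]. Let $0\le\tau<r-\delta$ and put $\Delta=\delta(1+1/r)$. Let $h$ have least $\ell_1$ norm among vectors supported on $T$ with $Yh=y_i$. By (1) and Lemma 1, $\|h\|_1\le1/r$ and $\|Ge_i\|_T\ge r-\delta$. Hence
$$F_0(h)\le\|h\|_1+\lambda\Delta\le\frac1r+\lambda\Delta<\lambda(r-\delta)\le F_0(0). \tag{8}$$
The strict inequality is the lower bound in (5).

By convexity, zero is not a local minimizer of $F_0$. Since $\|Ge_i\|_T>\tau$, the functions $F_\tau$ and $F_0$ agree near zero. So zero does not minimize $F_\tau$. This completes Theorem 1(a) and the first claim of Theorem 1(b).

### 4.3 The original selector

Let $\tau=0$. We claim that $\|h\|_1\le f^*+\lambda\Delta$. This is clear if $\|\hat c\|_1\ge\|h\|_1$.

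Otherwise $\|\hat c\|_1\le1/r$. With $t=\|G(\hat c-e_i)\|_T$, Lemma 1 and (1) give $\|y_i-Y\hat c\|_2\le(t+\Delta)/r$. Represent this difference by (1) and add the coefficients to $\hat c$. Since $\lambda>1/r^2$, minimality of $h$ gives
$$\|h\|_1\le\|\hat c\|_1+(t+\Delta)/r^2\le f^*+\lambda\Delta .$$

The claim and (8) give $\min F_0\le f^*+2\lambda\Delta$. Inequality (7) now proves Theorem 1(b). ∎

## 5 Numerical examples

Both examples are computed exactly.

**The original theorem fails (proof of Theorem 3(a)).** Let $D>48$ be a multiple of 3. Repeating each pattern $D/3$ times, set
$$y_1=y_2=\frac{(1,1,1,\dots)}{\sqrt D},$$
$$y_3=\frac{(2,-1,-1,\dots)}{\sqrt{2D}},\qquad y_4=\frac{(-1,2,-1,\dots)}{\sqrt{2D}},\qquad y_5=\frac{(-1,-1,2,\dots)}{\sqrt{2D}}.$$
The clusters are $\{1,2\}$ and $\{3,4,5\}$. They span a line and a plane orthogonal to it, so $\mu_1=\mu_2=0$ and $r_1=1$. Any two of $y_3,y_4,y_5$ have inner product $-1/2$. Their symmetric hull is a rectangle with half-sides $1/2$ and $\sqrt3/2$, so $r_2=1/2$. With $\epsilon^2=2/D$ and $\delta=4/D$, the range (5) is
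$$\frac{4D}{D-32}<\lambda<\frac D4 .$$
It is nonempty and lies above 4. For $D=96$ it is $6<\lambda<24$.

Give the five samples the irrelevant values $1/D,\ D,\ 1,\ D,\ D$, and consider the program for $i=1$. In every entry of $G$ that it uses, except $G_{31}$, the irrelevant product is at least 1 and is discarded. Those entries are exact. In $G_{31}$ the irrelevant product $1/D$ is kept and a true product $\sqrt2/D$ is discarded. Thus
$$G_{31}=\eta:=(1-\sqrt2)/D\ne0 .$$

A vector supported on $T$ has the form $se_2$. Its residual on rows $2,\dots,5$ is $(s-1,-\eta,0,0)$, so
$$F_0(se_2)=|s|+\lambda\max\{|s-1|,|\eta|\}\ge1+(\lambda-1)|\eta| .$$
The vector $e_2+\eta e_3$ has residual $(0,0,-\eta/2,-\eta/2)$, so
$$F_0(e_2+\eta e_3)=1+(1+\lambda/2)|\eta| .$$
The second value is strictly smaller whenever $\lambda>4$. Hence no minimizer is supported on $T$. ∎

The example locates the error in [9]. Lemma 1 there requires the certificate to use rows where the residual is largest among *all* rows. The certificate is then built from the rows where it is largest within $T$. Here the oracle solution $e_2$ has residual zero on $T$ and $|\eta|$ on row 3.

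In this example $F_0$ is $(1+\lambda)$-Lipschitz in $\ell_1$. Comparing a minimizer $c$ with its restriction to $T$ gives $\|c_U\|_1\ge\frac{\lambda-4}{2(\lambda+1)}|\eta|$. For fixed $\lambda$, the linear dependence on $\delta$ in Theorem 1(b) is therefore sharp.

Two conventions of [9] do not affect the counterexample:

- The dual vectors are normalized there, so they must be nonzero. If $Y\xi=0$, then $\|G\xi\|_T\le\lambda\delta<1$, and the first inequality of (7), applied to $f_0$, forces $\hat c=0$. This contradicts (8), which also holds for $f_0$.
- The dual is written there with $\|\xi\|_1=\lambda$. To accommodate this, use three copies of each of samples 2, 4 and 5, which changes none of the values above. Every $T$ then contains identical samples $j,j'$. Adding a multiple of $e_j-e_{j'}$ to $\xi$ raises its norm to $\lambda$ and leaves $Y\xi$ and $G\xi$ unchanged.

**Residual incoherence is needed in Theorem 1(a).** Take $D_1=0$, $\lambda=9/4$ and $\tau=2/3$. Cluster 1 consists of $y=(4/5,3/5,0)$ and two copies each of $(1,0,0)$ and $(0,1,0)$. Cluster 2 consists of two copies of $y'=(2,2,1)/3$. Then $r_1=1/\sqrt2$ and $r_2=1$.

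For each $i$, choose $j\in T$ maximizing $m=\langle y_j,y_i\rangle$. The pair $\hat c=(m-\tau)e_j$, $\xi=e_j$ is optimal, since both have value $m-\tau+\lambda\tau$. The dual vectors are incoherent with $\mu_1=2/3$ and $\mu_2=14/15$, and $\lambda,\tau$ lie in their required ranges.

For the sample $y$, the row of $y'$ shows that every $c$ supported on $T$ satisfies
$$F_\tau(c)-\lambda\tau\ge\|c\|_1+\tfrac94\max\{0,\tfrac4{15}-\tfrac23\|c\|_1\}\ge\tfrac25 .$$
The single coefficient $4/15$ on $y'$ gives $F_\tau-\lambda\tau=4/15$, so detection fails.

## 6 Conclusion and future work

Under the hypotheses of [9], the robust Dantzig selector is non-trivial and approximately self-expressive, but it need not be exactly self-expressive. A floor on the loss restores exactness over the original range of $\lambda$, by one inequality applied to both the dual and the primal oracle solution. The deterministic repair changes the program and adds one incoherence condition. The random repair changes only the program. We leave open whether some other program achieves exact detection under the original deterministic hypotheses alone.

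# Supplementary Material

We quote two published facts about uniform points on a sphere. The analysis in [9] rests on the same two estimates.

**Fact A** ([3]). If $y$ is uniform on the unit sphere of $\mathbb R^n$, $w$ is fixed and $a>0$, then
$$\Pr\big(|\langle y,w\rangle|>a\|w\|_2\big)\le2e^{-na^2/2}.$$

**Fact B** ([10, Section 7], building on [1]). There are constants $c(\rho)>0$, equal to $1/\sqrt8$ for all large $\rho$, with the following property. Let $1<\rho<e^{d/2}$ and $\beta\in\{1/2,1\}$. The symmetric convex hull of $\rho d$ independent uniform unit vectors in $\mathbb R^d$ has inradius at least $c(\rho)\sqrt{\beta\log\rho/d}$, except with probability at most $\exp(-\rho^{1-\beta}d)$.

## A Proof of Theorem 2

**Bounding the entries.** Put $\epsilon^2=2(\log D+3\log N)/D$, so that $\delta=2D_1\epsilon^2$. Each $y_j$ is uniform on the unit sphere of $\mathbb R^D$. By Fact A, all $ND$ entries of $Y$ have magnitude at most $\epsilon$, except with probability at most $2/N^2$.

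**Bounding the inradius.** Fact B with $\beta=1/2$ gives $r\ge r_0$, except with probability at most $Ne^{-\sqrt\rho\,d}$.

**Bounding the incoherence.** Choose the oracle solutions of least Euclidean norm. They depend only on the observed samples of their own cluster, so they are independent of each $y_j$ with $j\in U$. Put $\mu_l=\sqrt{6\log N/D}=\kappa r_0$. There are at most $2N(N-1)$ pairs consisting of a dual or residual vector and an outside sample. By Fact A, all these vectors are incoherent, except with probability at most
$$2N(N-1)\cdot2N^{-3}=4/N-4/N^2 .$$

**The range of $\lambda$.** The three failure probabilities sum to at most $4/N+Ne^{-\sqrt\rho\,d}$. Off these events, $r\ge r_0>2\delta$, and so
$$r^2-2r\delta-\delta\ge r_0^2-(2r_0+1)\delta,\qquad \frac{r_l-\mu_l}{r_l+\mu_l}\ge\frac{1-\kappa}{1+\kappa}.$$
Thus (6) implies (5), and Theorem 1(a) applies. ∎

## B Proof of Theorem 3(b)

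Here $N=2(\rho d+1)$, $r_0^2$ is a constant multiple of $1/d$, and $\kappa\to0$. For any $C_1,C_2$ we have $\delta=O(d^{-3}\log d)$. For large $d$, the range (6) therefore contains $2/r_0^2$, and every $\lambda$ in it satisfies $\lambda>r_0^{-2}>8$.

**The irrelevant feature.** Fix $i$ in cluster 1 and $k$ in cluster 2. Let $q$ be the coordinatewise product of $y_i$ and $y_k$ of largest magnitude. Since $q\ne0$ almost surely, there is a deterministic $s=s(d)\in(0,1)$ with $\Pr(|q|>2s)\ge1-1/d$. Give sample $i$ the irrelevant value $s$, sample $k$ the value $2$, and every other sample the value $2/s$.

Apart from the pairs $(i,i)$, $(i,k)$ and $(k,i)$, all irrelevant products exceed 1, so the corresponding entries of $G$ are exact. When $|q|>2s$,
$$G_{ki}=\langle y_k,y_i\rangle+\eta,\qquad \eta=2s-q\ne0 .$$

**Three further events.** Each of the following has probability tending to one.

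1. We have $r\ge\sqrt2\,r_0$, by Fact B with $\beta=1$ and a union bound. Consequently $r^{-2}\le\lambda/2$.
2. The projection of $y_k$ onto $S_1$ has norm at most $r_0$. Its expected squared norm is $d/D=d^{-2}$, so this follows from Markov's inequality.
3. We have $|\langle y_j,y_k\rangle|\le1/8$ for all $j\ne k$. By Fact A in $S_2$ or in $\mathbb R^D$, this fails with probability at most $2Ne^{-d/128}$.

**Improving any vector supported on $T$.** Assume these three events and $|q|>2s$. Let $c$ be supported on $T$, and put $w=y_i-Yc$ and
$$t=\|G(c-e_i)\|_{T\cup U}=\|Y^\top w+\eta e_k\|_{T\cup U}.$$
The rows in $T$ and (1) give $\|w\|_2\le t/r$. Row $k$ then gives $|\eta|\le t+r_0\|w\|_2\le2t$, so $t>0$.

By (1), write $w=Yh$ with $h$ supported on $T$ and $\|h\|_1\le t/r^2\le\lambda t/2$. Put $c'=c+h+\eta e_k$. On $T\cup U$, the residual of $c'$ is $\eta(Y^\top y_k-e_k)$, whose entries have magnitude at most $|\eta|/8\le t/4$. Since $\lambda>8$,
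$$F_0(c')\le\|c\|_1+\frac{\lambda t}2+2t+\frac{\lambda t}4<\|c\|_1+\lambda t=F_0(c).$$
Hence no minimizer for sample $i$ is supported on $T$. ∎
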